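# On Single-Edge Markov Chains for AMP Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we study Markov chains that sample the independence models of chain graphs under the Andersson-Madigan-Perlman interpretation. Sonntag and Peña represented each model by its largest deflagged graph and proved that six operators, two of which change two edges at once, give an irreducible chain. We prove that the four single-edge operators alone give an irreducible chain if and only if the number of nodes $n$ is not 3, 4 or 5. For $n\ge6$ none of the four can be dropped, a state with $m$ edges is at most $m+4n$ moves from the empty graph, and the state space has diameter $n^2+O(n)$. We also determine the order of the convergence rate: the worst-case mixing time is $2^{\Theta(n)}$, both for the single-edge chain and for the original one.

*Keywords:* Chain graphs, Andersson-Madigan-Perlman interpretation, largest deflagged graphs, MCMC sampling, irreducibility, mixing time.

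## 1. Introduction

Chain graphs (CGs) are graphical models that may contain both directed and non-directed edges. They are usually read under the Lauritzen-Wermuth-Frydenberg (LWF), the Andersson-Madigan-Perlman (AMP) or the multivariate regression (MVR) interpretation. Many CGs can represent the same independence model. To sample models uniformly one therefore runs a Markov chain on canonical representatives.

Such chains were given for directed acyclic graphs (DAGs) and LWF CGs by Peña [6], for sparse DAGs by He, Jia and Yu [4], and for MVR CGs by Sonntag, Peña and Gómez-Olmedo [12]. For AMP CGs, Sonntag and Peña [11] used the largest deflagged graphs (LDGs) of Roverato and Studený [8]. Their main theorem [11, Theorem 3] says that six operators connect all LDGs. Every one of these chains has operators that change more than one edge. Bernstein and Tetali [2] studied the chain of [4], and proved exponential worst-case mixing for a chain that moves inside one equivalence class of DAGs. We know of no earlier bounds on the mixing time of a chain on LDGs.

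In this article we strengthen the theorem of [11] in two ways. First, the two operators that change two edges are unnecessary for every $n\ge6$, and this threshold is exact. Secondly, we make the convergence quantitative. Irreducibility alone gives a mixing time of at most $2^{O(n^2)}$. We lower this to $2^{O(n)}$ and prove a lower bound of order $2^n$.

The first result may be unexpected, since deleting either edge of an isolated collider $u\to s\leftarrow v$ does not give an LDG. However, a path $x-y-w$ can receive a single edge $z\to y$ and remain an LDG. The node $y$ can then serve as a temporary parent while other directed edges are changed one at a time. We borrow from [11] the plan of treating one component at a time, and from [10] the splitting of components.

Section 2 recalls the sampling approach. Section 3 defines the operators and states the results on irreducibility, Section 4 treats the rate of convergence, and Section 5 concludes. The Appendix contains the notation and the proofs.

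## 2. The Markov Chain Monte Carlo Setting

Let $\Omega$ be the set of LDGs on $n$ labelled nodes. Each AMP CG model has exactly one LDG [8]. A chain on $\Omega$ that is aperiodic, irreducible and has a symmetric transition matrix $T$ converges to the uniform distribution. Its *mixing time* is the least number of transitions after which the total variation distance from that distribution is at most $1/4$, for every initial state.

The *conductance* of the chain is

$$\Phi=\min_{0<|\mathcal A|\le|\Omega|/2}\ \frac1{|\mathcal A|}\sum_{G\in\mathcal A,\ H\notin\mathcal A}T(G,H).$$

If the chain also stays in each state with probability at least $1/2$, then [5, 9]

$$\frac1{4\Phi}\le t_{\rm mix}\le 1+\frac{2\ln(4|\Omega|)}{\Phi^2}.\tag{1}$$

## 3. Single-Edge Operators for the AMP CG Interpretation

**Definition 1.** Given an LDG $G$, choose two nodes $x,y$ uniformly with replacement, and choose one of the following operators uniformly.

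- **Add directed edge.** Add $x\to y$ if $x$ and $y$ are distinct and non-adjacent.
- **Remove directed edge.** Delete $x\to y$ if it is present.
- **Add undirected edge.** Add $x-y$ if $x$ and $y$ are distinct and non-adjacent.
- **Remove undirected edge.** Delete $x-y$ if it is present.

If the operator applies and gives an LDG, that LDG is the next state and we speak of a *move*. Otherwise the chain stays at $G$.

We call this the *single-edge chain*. The *six-operator chain* of [11, Definition 1] can in addition add or remove two directed edges at once, on four uniformly chosen nodes.

**Theorem 1.** *The single-edge chain is symmetric and stays in each state with probability at least $1/2$. In particular it is aperiodic.*

**Theorem 2.** *The single-edge chain is irreducible if and only if $n\notin\{3,4,5\}$. For $n\ge6$, an LDG with $m$ edges can be transformed into the empty graph by at most $m+4n$ moves.*

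The next theorem shows that there is little room for improvement.

**Theorem 3.** *Let $n\ge6$.*

1. *No three of the four operators give an irreducible chain.*
2. *Some LDG with $m$ edges needs at least $m+\lfloor n/3\rfloor$ moves to reach the empty graph.*
3. *The largest distance between two LDGs, counted in moves, lies between $n^2-2n+2$ and $n^2+7n$.*

Theorem 2 has no counterpart for the largest chain graphs used under the LWF interpretation. A CG with exactly one directed edge is LWF equivalent to its skeleton [3], so it is not a largest chain graph. Single-edge moves from the empty graph therefore reach only undirected graphs.

## 4. Rate of Convergence

**Theorem 4.** *There are constants $c>0$ and $C>1$ such that, for all $n\ge6$, both the single-edge chain and the six-operator chain satisfy*

$$c\,2^n\le t_{\rm mix}\le C^{\,n}.$$

Thus the two extra operators do not change the order of $\log t_{\rm mix}$. The lower bound arises because the chain takes a long time to leave the connected undirected graphs. It concerns the worst initial state, so it does not by itself judge the particular runs reported in [11].

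For the upper bound, paths through the empty graph are of no use, since they would all pass through one state. We instead dismantle an LDG node by node and reattach the freed nodes at random.

## 5. Conclusion

For at least six nodes, AMP CG models can be sampled by a chain that changes one edge at a time, and no smaller subset of its operators suffices. This chain and the original one both have mixing time $2^{\Theta(n)}$. We have not determined the base of the exponential.

## Appendix A

### Notation

Graphs have node set $V$ and at most one edge between two nodes. We call $u-v$ a *line* and $u\to v$ an *arrow*, and write $pa(v)$ for the parents of $v$. The words *neighbour* and *connected* refer to lines only, whereas *adjacent* refers to all edges.

A CG has no semi-directed cycle. Its *components*, the maximal connected sets, can thus be ordered topologically. A set $Z$ is *terminal* if no line joins it to $V\setminus Z$ and no arrow points from it to $V\setminus Z$.

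A *triplex* $(a,b,c)$ is an induced subgraph $a\to b\leftarrow c$, $a\to b-c$ or $a-b\leftarrow c$. The last two are *flags*. Two AMP CGs are Markov equivalent if and only if they have the same adjacencies and triplexes [1, Theorem 5]. A line of $G$ is *strong* if it is a line in every CG equivalent to $G$. Preservation of triplexes gives two rules for any $H$ equivalent to $G$.

- **(F1)** If $u-v$ is in $G$ and $pa_G(u)\not\subseteq pa_G(v)$, then $u\to v$ is not in $H$.
- **(F2)** If $u-v-w$ is an induced path in $G$ and $u\to v$ is in $H$, then $v\to w$ is in $H$.

A line $u-v$ is *flagged* if $pa(u)\ne pa(v)$, that is, if it belongs to a flag. A connected set is *flagged* if it contains a flagged line, and *flat* otherwise.

A set $P$ of nodes is *mergeable* if there is a component $U$ such that $P\cap U$ is non-empty and complete, and $pa(k)=P\setminus U$ for every $k\in P\cap U$. Such a $U$ must be the last component that meets $P$. The empty set and a pair of non-adjacent nodes are not mergeable.

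A CG is an LDG if and only if each of its flags occurs in every equivalent CG and it admits no legal merging [8]; see also [11, Theorem 6]. A flag occurs in every equivalent CG exactly when its line is strong. A legal merging exists exactly when a flat component has a mergeable parent set. Hence **a CG is an LDG if and only if every component is admissible**, where a component is *admissible* if

- it is flat and its parent set is not mergeable, or
- it is flagged and all its flagged lines are strong.

We will often use the following observation.

- **(G)** A set $P$ is not mergeable if it contains a node $g$ that has no child in $P$ and has a parent outside $P$. We call $g$ a *guard*.

Indeed, $g\notin U$ would make $g$ a parent of the nodes in $P\cap U$, and $g\in U$ would give $pa(g)\subseteq P$.

Let $S$ be a connected set. Let $W\subsetneq S$ be non-empty and connected, and let $K$ be the set of nodes in $S\setminus W$ with a neighbour in $W$. We call $W$ *detachable* in $S$ if $K$ is complete and, for all $k\in K$ and $w\in W$, the line $k-w$ exists and $pa(k)\subseteq pa(w)$. We call $S$ *rigid* if it has no detachable set. A *core* of a flagged connected set is a rigid subset that contains both ends of all its flagged lines.

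For a line $u-v$ in $S$, the ordered pair $(u,v)$ is *blocked* if it has a *witness*. This is either a node in $pa(u)\setminus pa(v)$, or a neighbour of $v$ in $S$ that is neither equal nor adjacent to $u$.

The following lemma restates, in the form needed here, facts about feasible splits and strong lines from [7, 10] and about the first subcomponent from [11, Lemma 9].

**Lemma 1.**

1. *If $W$ is detachable in a component, then orienting all lines from $K$ to $W$ gives an equivalent CG.*
2. *A connected set $S$ is rigid if and only if its blocked pairs form a strongly connected digraph on $S$. In that case all lines in $S$ are strong.*
3. *A flagged component is admissible if and only if it has a core.*

*Proof.* (1) The result is a CG, because $W$ can be placed directly after the rest of its component. Consider an oriented line $k-w$. A node adjacent to $k$ but not to $w$ is not a parent of $k$, so it forms no triplex at $k$ with $w$, before or after. A node adjacent to $w$ but not to $k$ is a parent or a child of $w$. It forms a triplex at $w$ with $k$ exactly when it is a parent, before and after.

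(2) No blocked pair enters a detachable set. Conversely, suppose that no blocked pair enters a non-empty set $L\subsetneq S$, and let $W$ be a maximal connected subset of $L$. If $k-w$ is a line with $k\in K$ and $w\in W$, then $pa(k)\subseteq pa(w)$, and $k$ is adjacent to every other neighbour of $w$ in $S$. As $W$ is connected, it is detachable.

Now suppose an equivalent CG $H$ orients a line of $S$. Let $L$ consist of the nodes of $S$ in the last component of $H$ that meets $S$. Then $L\ne S$, and by (F1) and (F2) no blocked pair enters $L$. So $S$ is not rigid.

(3) A core suffices by (2). Conversely, start with $S$ equal to an admissible flagged component. While $S$ has a detachable set $W$, orient the lines from $K$ to $W$ and replace $S$ by $S\setminus W$. This set is connected because $K$ is complete. By (1), none of the oriented lines was flagged. All nodes of $W$ were neighbours of one node of $K$, so no line inside $W$ was flagged either. The final $S$ is a core. □

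Consequently, the admissibility of a component depends only on its own lines and incoming arrows and, if it is flat, on those of the components that meet its parent set.

By Lemma 1(2), the following sets are rigid:

- a line whose ends have incomparable parent sets;
- a chordless 4-cycle of lines, whatever its parents;
- a *peak*, meaning an induced path $a-b-c$ with $pa(b)\not\subseteq pa(a)$ and $pa(b)\not\subseteq pa(c)$.

A component is *basic* if it is one of the following:

- a single node without parents;
- a *collider*, meaning a single node with exactly two parents, which are non-adjacent;
- a *biflag*, meaning a line $a-b$ with $pa(a)=\{p\}$, $pa(b)=\{q\}$ and $p\ne q$.

Basic components are admissible, and remain so when other edges are deleted.

### Proofs for Theorems in Section 3

*Proof of Theorem 1.* Each move and its reverse are proposed with the same probability. For a given choice of $x,y$, the addition and the removal of the same edge cannot both apply. Hence at least half of the proposals leave the state unchanged. □

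*Proof of Theorem 2.* For $n\le2$ all LDGs are undirected graphs and the claim is clear. For $n\ge6$ we apply Theorem 5 below with $Z=V$. It uses at most $2n$ additions, and hence at most $m+4n$ moves. Irreducibility follows because moves are reversible.

Let $n\in\{3,4,5\}$ and fix two nodes $u,v$. Let $\mathcal B$ be the set of graphs in which $u$ and $v$ are non-adjacent parents of all other nodes, and every further edge is a line between those other nodes. All these graphs are LDGs. We check that no move leaves $\mathcal B$.

- Adding $u-v$ makes $\{u,v\}$ mergeable. Adding an arrow between $u$ and $v$ gives its head a mergeable parent set.
- An added arrow $s\to s'$ between two other nodes must join different components, so the component of $s'$ has one or two nodes. In the first case $pa(s')=\{u,v,s\}$ is mergeable. In the second case $\{s'\}$ is detachable and its line is flagged.
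- Suppose $u\to s$ is deleted; the case of $v\to s$ is symmetric. If $s$ has no neighbour, then $pa(s)=\{v\}$ is mergeable. Otherwise the lines at $s$ become flagged. The component of $s$ is a path on at most three nodes or a triangle, so one or two applications of Lemma 1(1) orient a line away from $s$. That line is not strong.

Since $\mathcal B$ does not contain the empty graph, the chain is not irreducible. □

*Proof of Theorem 3.* (1) Some LDGs contain lines and some contain arrows. Reaching them from the empty graph and returning needs all four operators.

(2) Take $\lfloor n/3\rfloor$ disjoint copies of $u\to s\leftarrow v$. No arrow of a copy can be deleted before an added edge has met that copy. An added edge meets at most two copies and accounts for two extra moves.

(3) Theorem 2 gives the upper bound $2\binom n2+8n=n^2+7n$. For the lower bound, let $v_3$ have the non-adjacent parents $v_1,v_2$. For $j\ge4$, let $v_j$ have all earlier nodes except $v_{j-2}$ as parents. This is an LDG by (G), and it has $\binom n2-n+2$ arrows. To reach it from the complete undirected graph, all $\binom n2$ lines must be deleted and all these arrows added. □

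It remains to state and prove Theorem 5. We first show that deletions alone suffice until only basic components are left.

**Lemma 2.** *Let $v$ be a node of a component $C$ with a single neighbour $u$, and let $pa(v)\subseteq pa(u)$. If $C\setminus\{v\}$ is flagged and has a core $S$, then $C$ is admissible.*

*Proof.* We may assume $pa(v)\ne pa(u)$, and must show that $u-v$ is strong. The orientation $u\to v$ is excluded by (F1).

Take a shortest path of lines from $v$ to $S$, and let $t$ be its last node outside $S$. Then $t$ is not a neighbour of every node of $S$. For $t=v$ this is clear. Otherwise it holds because the lines from $t$ to $S$ are not flagged, while $S$ is flagged. So $S$ contains a line $s-s'$ with $t$ adjacent to $s$ but not to $s'$. By (F2), applied along the path to $t$ and on to $s$ and $s'$, the orientation $v\to u$ would force $s\to s'$. But $s-s'$ is strong. □

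**Lemma 3.** *An admissible component $C$ that is not basic has a line or an incoming arrow whose deletion leaves only admissible components in its place.*

*Proof.* There are four cases.

*Case 1: $C$ is flat and $|C|\ge2$.* Any line can be deleted, since the resulting components are flat with the same parent set.

*Case 2: $C$ is a single node with parent set $P\ne\emptyset$.* Suppose that $P\setminus\{p\}$ is mergeable for every $p\in P$. Let $U$ be the last component meeting $P$, and put $K=P\cap U$ and $Q=P\setminus U$. For each $q\in Q$, the nodes of $K$ must have parent set $Q\setminus\{q\}$. Hence $|Q|\le1$.

If $Q=\{q\}$, the nodes of $K$ have no parents. Then $|K|=1$, because otherwise deleting one node of $K$ from $P$ would show that the others have the parent $q$. So $P$ is a non-adjacent pair.

If $Q=\emptyset$, then $|P|\ge2$, and every $P\setminus\{p\}$ is complete and consists of parentless nodes. As $P$ is not mergeable, it is not complete. So it is again a non-adjacent pair.

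In both cases $C$ is a collider, contrary to assumption.

*Case 3: $C$ is flagged and not rigid.* It has a core $S\ne C$. Extending a spanning tree of $S$ to one of $C$ gives a node $v\notin S$ with $C\setminus\{v\}$ connected. Delete all but one of the lines at $v$, then the arrows into $v$, and then the last line. By Lemmas 1(3) and 2, each of these deletions preserves admissibility.

*Case 4: $C$ is flagged and rigid.* Suppose that no edge can be deleted. We derive three properties.

(i) *No node is a parent of all nodes of $C$.* Such a parent witnesses no blocked pair. Deleting one of its arrows would leave $C$ rigid and flagged.

(ii) *There is no line whose ends, after its deletion, are joined by a path of strong lines.* Suppose there is one, and delete it. By Lemma 1(1), a detachable set in the new graph contains both ends or neither. It would then be detachable in the old graph too. So $C$ would remain rigid and flagged.

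For $v\in C$, let $D(v)$ be the set of neighbours $a$ of $v$ with $pa(v)\not\subseteq pa(a)$. By (ii), no two nodes of $D(v)$ are adjacent, since deleting the line between them would create a peak.

(iii) *For every arrow $p\to v$ into $C$ there is a non-empty connected set $W(p,v)\subseteq C\setminus\{v\}$ with the following properties. Its only outside neighbour is $v$, and each of its nodes $w$ is a neighbour of $v$ with $pa(v)\setminus\{p\}\subseteq pa(w)$.*

To see this, delete $p\to v$. By (i), $C$ is then flagged or parentless, so it cannot still be rigid. Let $W$ be detachable after the deletion. It was not detachable before, so $v\in K$ and some $w\in W$ does not have the parent $p$. Any other $k\in K$ would lack the parent $p$ as well, making $k$ and $w$ adjacent nodes of $D(v)$. Hence $K=\{v\}$, which proves (iii).

Suppose first that some $W(p,v)$ contains a node $w$ with a parent $q$. Then $C\setminus\{w\}$ is connected, so $W(q,w)=C\setminus\{w\}$. Thus $w$ is a neighbour of all other nodes of $C$. It follows that $C=W(p,v)\cup\{v\}$, so the same is true of $v$.

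Now $C\setminus\{x\}$ is connected for every $x\in C$. By (iii) and (i), every node of $C$ that has a parent is a neighbour of all others and has exactly one parent. There are two possibilities.

- Two nodes $y,y'$ have different parents. Then $D(y)=\{y'\}$ and $D(y')=\{y\}$. A third node would have both parents, so $C$ is a biflag, contrary to assumption.
- All nodes with a parent have the parent $p$. By (i) there are parentless nodes, and they are pairwise non-adjacent because they lie in $D(v)$. There are at least two, say $a$ and $c$, since otherwise the nodes with the parent $p$ would form a detachable set. After deleting $v-w$, both $a-v-c$ and $a-w-c$ are peaks. This contradicts (ii).

Suppose finally that every $W(p,v)$ consists of parentless nodes. It then lies in $D(v)$, so it is a single node. Hence each node $y\in C$ with a parent has exactly one parent, and has a parentless neighbour $w_y$ whose only neighbour is $y$. Also $|C|\ge3$, since $C$ is rigid.

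Delete any arrow into $C$, and let $y\in C$ be a node that still has a parent. We claim that all lines at $y$ are strong.

- The orientation $y\to w_y$ is excluded by (F1).
- Hence $u\to y$ is excluded by (F2) for every neighbour $u\ne w_y$.
- The orientation $y\to u$ is excluded by (F1) if $u$ is parentless, and otherwise by the previous item applied to $u$.
- Since $y$ has a neighbour other than $w_y$, (F2) now excludes $w_y\to y$.

Every flagged line has such an end $y$. So $C$ is either parentless, or flagged and admissible. This is the final contradiction. □

**Lemma 4.** *Let $Z$ be a terminal set of an LDG. Moves that delete lines in $Z$ or arrows into $Z$ lead to an LDG in which all components in $Z$ are basic.*

*Proof.* Order the components topologically with those in $Z$ last. Apply Lemma 3 to the last component in $Z$ that is not basic. Earlier components are unaffected, and later ones are basic and stay admissible. Repeat. □

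**Theorem 5.** *Let $Z$ be a terminal set of an LDG with $|Z|\ge6$. All nodes of $Z$ can be isolated by moves that add edges only inside $Z$ and delete only edges that meet $Z$. At most $2|Z|+4$ of the moves are additions, and at most $2|Z|$ if $Z=V$.*

*Proof.* Apply Lemma 4. While some component in $Z$ has a parent, let $\Gamma$ be the last such component. It has no children, so adding arrows into it creates no cycle and affects no other component. Perform the first step below that applies.

*Step 1: $\Gamma$ is a biflag $p\to a-b\leftarrow q$.* If $p$ has a parent, then $\{p\}$ is not mergeable.

Otherwise choose $r\in Z\setminus\{a,b,p,q\}$ with $pa(r)\ne\{p\}$. Such a node exists. There are at least two candidates, and a candidate with parent set $\{p\}$ lies in a biflag whose other node is either $q$ or a suitable $r$. At most one candidate can be paired with $q$. The nodes $p$ and $r$ lie in different components, so $\{p,r\}$ is not mergeable. Add $r\to a$.

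Treat $b$ in the same way. The parent sets of $a$ and $b$ remain incomparable throughout, and neither is now mergeable. Delete $a-b$ and apply Lemma 4 again.

In the remaining steps $\Gamma=\{s\}$ is a collider with parents $u,v$.

*Step 2: one of $u,v$, say $u$, has a parent.* Delete $v\to s$ and then $u\to s$.

*Step 3: some $y\in Z$ has a parent set other than $\emptyset$ and $\{u,v\}$.* The component of $y$ contains neither $u$ nor $v$. So a set $P$ with $y\in P\subseteq\{u,v,y\}$ is mergeable only if $pa(y)=P\setminus\{y\}$. Add $y\to s$. Delete $u\to s$ and $v\to s$ in an order that avoids this equality, and then delete $y\to s$.

*Step 4: $Z$ consists of $k\ge1$ colliders with parents $u,v$ and of parentless single nodes.*

Suppose that $Z$ has at least four parentless nodes. Name four of them $x,y,w,z$, with $y,z\notin\{u,v\}$. Add $x-y$, $y-w$ and $z\to y$, which creates a peak. The nodes $u$ and $v$ remain non-adjacent. For each collider $s$, add $y\to s$ and then delete $u\to s$, $v\to s$ and $y\to s$. These are moves because $y$ is a guard. Finally delete $z\to y$ and the two lines.

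If $Z$ has fewer than four parentless nodes, then $k\ge3$, and we first create enough of them.

- If $k\ge4$, join four colliders by the lines of a 4-cycle. Delete the arrows into the cycle, one node after another. The cycle is rigid, and from the first deletion on it is flagged or parentless. Then delete its lines.
- If $k=3$, then $Z$ has three parentless nodes, including an isolated node $h\notin\{u,v\}$. Let $s_1,s_2$ be two colliders. Add $h\to s_1$; the set $\{u,v,h\}$ is not mergeable. With $s_1$ as a guard, add $s_1\to s_2$ and delete $u\to s_2$, $v\to s_2$ and $s_1\to s_2$. Then delete $h\to s_1$.

Each of Steps 1–3 decreases the number of lines plus the number of nodes with parents, and Step 4 finishes the process.

We now count additions. Each node that has a parent after the first use of Lemma 4 is charged at most one addition in Step 1 and at most one as a collider. Here the lines of the 4-cycle are charged to its four nodes. There are at most four further additions. If $Z=V$ and any addition is needed, at least two nodes are parentless and are never charged. □

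### Proof for the Theorem in Section 4

We may assume that $n$ is large, since finitely many values can be absorbed into $c$ and $C$. All implied constants are absolute. A *local step* is a sequence of $O(n)$ moves, all on pairs that meet a common set of $O(1)$ nodes.

**Lemma 5.** *For every LDG $G$ there are LDGs $G=G_0,\dots,G_k$, with $k=O(n)$ and $G_k$ empty, and sets $V=A_0\supseteq\dots\supseteq A_k=\emptyset$, with the following properties.*

1. *A local step leads from $G_i$ to $G_{i+1}$, and $|A_i\setminus A_{i+1}|=O(1)$.*
2. *In a topological order of the components of $G$, each $A_i$ consists of some initial components and a part of the next one.*
3. *$G_i$ and $G$ agree on $A_i$, except on the pairs that meet a set of at most three nodes.*
4. *All but at most five nodes outside $A_i$ are retired, meaning that they are isolated and no later move meets them.*

*Proof.* We process the components in reverse topological order. Nodes that have left $A_i$ but are not retired are called *pending*. They will always form a terminal set.

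Whenever nodes become pending, apply Lemma 4 to the pending set. If it has at least six nodes, isolate and retire them by Theorem 5. This is a local step as long as $O(1)$ nodes become pending at a time. Between such steps the pending components are basic and have at most ten parents in all. They stay admissible under all deletions, and under additions of lines that avoid these parents.

Let $C$ be what remains of the current component. If $|C|$ is at most a sufficiently large constant, all of $C$ becomes pending. Otherwise there are three cases.

If $C$ is flat, choose $v$ with $C\setminus\{v\}$ connected, delete its lines, and make it pending.

If $C$ is flagged and not rigid, perform the deletions in Case 3 of Lemma 3, and make the node $v$ chosen there pending.

Suppose that $C$ is flagged and rigid. Choose at most $2|C|$ blocked pairs that form a strongly connected digraph on $C$, and a witness for each. That a pair is blocked by its witness depends on only three pairs of nodes. Call all these pairs *protected*. There are at most $6|C|$ of them, and $C$ stays connected and rigid as long as they are unchanged.

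At least half of the nodes of $C$ lie in at most 24 protected pairs. Among them choose $a,b,c$ that are not parents of pending nodes and no two of which form a protected pair. Let $E$ be the set of nodes of $C$ that form a protected pair with $a$, $b$ or $c$, so $|E|\le72$. Put $R=C\setminus(E\cup\{a,b,c\})$. By adding and deleting unprotected lines at $a,b,c$, arrange that

$$x-a-c-b-x$$

is a chordless cycle for every $x\in R$. This is a local step.

Next we mark $O(1)$ nodes of $C$ to be kept:

- the nodes of $E\cup\{a,b,c\}$ and one node of $R$;
- two nodes with different parent sets;
- for each $e\in E$, the nodes and witnesses on shortest paths of blocked pairs from $C\setminus E$ to $e$ and from $e$ to $C\setminus E$.

Every subset of $C$ that contains the kept nodes is flagged and rigid. Indeed, the 4-cycles strongly connect its nodes outside $E$, and the chosen paths attach $E$.

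Remove the other nodes $v$ one at a time. First delete the lines at $v$ other than $v-a$ and $v-b$, and the arrows into $v$. The component stays rigid, because $v$ still lies on its 4-cycle. Then delete $v-b$, which is a move by Lemma 2. Finally delete $v-a$ and make $v$ pending. When only kept nodes remain, they all become pending.

Within $A_i$, only pairs at the current $a,b,c$ have been changed, which gives property 3. The batches of retired nodes have bounded size. We can therefore stop when the number of unretired nodes is bounded but still at least six, and retire them together by Theorem 5. □

We now describe how retired nodes are reattached. Fix a linear order $\sigma$ of $V$ and a bit $\beta_{uv}$ for each unordered pair of nodes. A *frame* is a tuple $\Sigma=(x,y,w,z)$ of distinct nodes. Let $F$ be a set disjoint from $\Sigma$, listed as $f_1,\dots,f_\ell$ in the order $\sigma$, and put $f_0=y$ and $f_{-1}=z$.

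For an LDG $H$ on $V\setminus(\Sigma\cup F)$, the graph $X(H,\Sigma,F)$ has the following edges:

- the edges of $H$;
- the edges $x-y$, $y-w$ and $z\to y$;
- the arrows $f_{j-1}\to f_j$ for $1\le j\le\ell$;
- the arrow $u\to f_j$ whenever $\beta_{uf_j}=1$ and $u$ is a node of $H$ or one of $f_1,\dots,f_{j-3}$.

The node $f_{j-1}$ is a guard of $pa(f_j)$, because its parent $f_{j-2}$ is not in $pa(f_j)$. Hence $X(H,\Sigma,F)$ is an LDG, and every move of $H$ is also a move of $X(H,\Sigma,F)$.

**Lemma 6.** *An isolated node $v$ of $H$ can be transferred from $H$ to $F$ by a local step. For any two frames, a local step joins $X(\emptyset,\Sigma,V\setminus\Sigma)$ to $X(\emptyset,\Sigma',V\setminus\Sigma')$.*

*Proof.* Suppose $v$ is to be inserted directly after $f_{j-1}$. Instructions that mention a non-existent list node are omitted.

1. Delete the arrows out of $v$.
2. Add $f_{j-1}\to v$, then a temporary arrow $x\to v$, and then the other required arrows into $v$. The node $f_{j-1}$ is a guard throughout.
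3. Add $v\to f_j$. Now $v$ is a guard of $pa(f_j)$ because of its parent $x$, and $f_j$ is a guard of $pa(f_{j+1})$ because of its parent $v$.
4. Give the other pairs their required values, keeping $x\to v$. All pairs concerned meet $\{v,f_j,f_{j+1}\}$, and all guards persist.
5. Delete $x\to v$. The node $v$ remains a guard because of its parent $f_{j-1}$.

For the second claim we may assume that the frames are disjoint, by passing through a third frame. Take the nodes of $\Sigma'=(x',y',w',z')$ out of the list by reversing the procedure above, and delete their outgoing arrows. Build the peak on $\Sigma'$, add $y'\to f_1$, and delete $y\to f_1$. Then dismantle the peak on $\Sigma$, give its nodes their arrows into the list, and insert them. Every list node has a guard throughout. □

*Proof of Theorem 4.* The six-operator chain is symmetric [11, Theorem 2]. It stays in place with probability at least $1/2$, by the argument of Theorem 1. So (1) applies to both chains. In both, each move has probability at least $1/(6n^2)$.

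*Upper bound.* For every LDG, fix a sequence as in Lemma 5. Choose $G,G'\in\Omega$, the order $\sigma$ and the bits $\beta$ independently and uniformly.

Follow the sequence of $G$. Use the first four retired nodes as a frame $\Sigma$, and insert every other retired node into the list $F$ by Lemma 6. Call the graph reached at stage $i$, after these insertions, the $i$th *checkpoint*. The last checkpoint is $X(\emptyset,\Sigma,V\setminus\Sigma)$.

Do the same for $G'$ with the same $\sigma$ and $\beta$, and join the two last checkpoints by Lemma 6. This gives a random path from $G$ to $G'$. Every graph on it is within a local step of a checkpoint.

We claim that the $i$th checkpoint of $G$ equals a given graph $X$ with probability at most $2^{O(n)}/|\Omega|$. Before the frame is formed, the checkpoint is within a local step of $G$ and the claim is immediate. Otherwise there are $2^{O(n)}$ choices for $A=A_i$, $F$ and $\Sigma$. Given these and $X$, property 3 leaves $2^{O(n)}$ possibilities for the subgraph of $G$ induced by $A$.

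By property 2, $G$ is then determined by

- an ordering of $V\setminus A$ that lists the components consecutively in topological order;
- the positions in this ordering where new components begin;
- the nodes of $A$ in the partly processed component;
- one adjacency bit for each pair not inside $A$.

The number of possible $G$ is thus at most

$$2^{O(n)}\,(n-|A|)!\;2^{\binom n2-\binom{|A|}2}.\tag{2}$$

On the other hand, $X$ determines the order of $F$, and all but $O(n)$ of the bits on pairs that meet $F$. For each possible $G$, the probability that $\sigma$ and $\beta$ produce $X$ is therefore at most

$$\frac{2^{O(n)}}{|F|!\;2^{\binom n2-\binom{n-|F|}2}}.\tag{3}$$

Property 4 gives $n-|A|\le|F|+9$. So the product of (2) and (3) is $2^{O(n)}$, and the claim follows. The same bound holds for $G'$.

There are $O(n)$ checkpoints, and only $2^{O(n)}$ graphs lie within a local step of $X$. Hence the random path visits any given $X$ with probability at most $2^{O(n)}/|\Omega|$.

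Let $0<|\mathcal A|\le|\Omega|/2$, and let $\partial\mathcal A$ be the set of states in $\mathcal A$ from which some move leaves $\mathcal A$. If $G\in\mathcal A$ and $G'\notin\mathcal A$, the path visits $\partial\mathcal A$. Therefore

$$\frac{|\mathcal A|}{2|\Omega|}\le\frac{2^{O(n)}\,|\partial\mathcal A|}{|\Omega|}.$$

It follows that $\Phi\ge2^{-O(n)}$. Since $|\Omega|\le4^{\binom n2}$, inequality (1) gives $t_{\rm mix}\le2^{O(n)}$.

*Lower bound.* Let $\mathcal A$ be the set of connected undirected graphs, all of which are LDGs. For large $n$ it contains at least half of all undirected graphs.

We first check that $|\mathcal A|\le|\Omega|/2$. For each node $s$, fix two other nodes and require them to be non-adjacent parents of $s$. Let the further parents of $s$, and the lines on $V\setminus\{s\}$, be arbitrary. This gives $n2^{\binom n2-3}$ distinct LDGs, which suffices for $n\ge16$.

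Adding arrows to a graph in $\mathcal A$ creates a semi-directed cycle. So either chain can leave $\mathcal A$ only by deleting a bridge. In a uniformly chosen member of $\mathcal A$, a given pair is a bridge with probability at most

$$2\sum_{j=1}^{n-1}\binom{n-2}{j-1}2^{-j(n-j)}=O(2^{-n}).$$

For the last estimate, use the symmetry between $j$ and $n-j$, and the inequality $j(n-j)\ge n-1+(j-1)(n/2-1)$ for $j\le n/2$. Hence $\Phi=O(2^{-n})$, and (1) gives $t_{\rm mix}\ge c\,2^n$. □

### An Example Illustrating Theorem 5

Let $G$ consist of $u\to s\leftarrow v$ and three isolated nodes, two of which are $y$ and $z$. Neither arrow of $G$ can be deleted. Step 4 adds, in this order,

$$u-y,\qquad y-v,\qquad z\to y,\qquad y\to s.$$

It then deletes

$$u\to s,\qquad v\to s,\qquad y\to s,\qquad z\to y,\qquad u-y,\qquad y-v.$$

Every intermediate graph is an LDG, so these ten moves replace one use of the operator that removes two directed edges.

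## References

[1] S. A. Andersson, D. Madigan, and M. D. Perlman. Alternative Markov Properties for Chain Graphs. *Scandinavian Journal of Statistics*, 28:33–85, 2001.

[2] M. Bernstein and P. Tetali. On Sampling Graphical Markov Models. arXiv:1705.09717, 2017.

[3] M. Frydenberg. The Chain Graph Markov Property. *Scandinavian Journal of Statistics*, 17:333–353, 1990.

[4] Y. He, J. Jia, and B. Yu. Reversible MCMC on Markov Equivalence Classes of Sparse Directed Acyclic Graphs. *The Annals of Statistics*, 41:1742–1779, 2013.

[5] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[6] J. M. Peña. Approximate Counting of Graphical Models Via MCMC. In *Proceedings of the 11th International Conference on Artificial Intelligence and Statistics*, pages 352–359, 2007.

[7] J. M. Peña. Identification of Strong Edges in AMP Chain Graphs. arXiv:1711.09990, 2017.

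[8] A. Roverato and M. Studený. A Graphical Representation of Equivalence Classes of AMP Chain Graphs. *Journal of Machine Learning Research*, 7:1045–1078, 2006.

[9] A. Sinclair and M. Jerrum. Approximate Counting, Uniform Generation and Rapidly Mixing Markov Chains. *Information and Computation*, 82:93–133, 1989.

[10] D. Sonntag and J. M. Peña. Chain Graph Interpretations and Their Relations Revisited. *International Journal of Approximate Reasoning*, 58:39–56, 2015.

[11] D. Sonntag and J. M. Peña. On Expressiveness of the Chain Graph Interpretations. *International Journal of Approximate Reasoning*, 68:91–107, 2016.

[12] D. Sonntag, J. M. Peña, and M. Gómez-Olmedo. Approximate Counting of Graphical Models Via MCMC Revisited. *International Journal of Intelligent Systems*, 30:384–420, 2015.
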